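# Gap Inequalities of Higher Rank for the Cut Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap inequalities of Laurent and Poljak are the valid inequalities for the cut polytope that come from squares of linear forms. We study the relaxation of the max-cut problem defined by all valid inequalities whose quadratic form has rank at most $k$. It lies inside the semidefinite relaxation, and it satisfies every gap inequality and every valid inequality on $k$ nodes. We prove that its worst-case ratio on $n$ nodes is at least $9/8-\varepsilon$ whenever $k\le\delta(\varepsilon)n$, already for unweighted graphs of bounded degree.

For fixed $k$, and in particular for the gap inequalities, the worst-case ratio over non-negative weights tends to the Goemans–Williamson constant $1.1382\ldots$. We deduce this from known examples by means of a comparison theorem between rank and support. For weights of arbitrary sign, with values measured from the average cut, the ratio is $\Omega(\log(n/k))$, and it is bounded exactly when $k$ is linear in $n$. No complexity assumption is used.

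## 1. Introduction

Let $V:=\{1,\dots,n\}$ with $n\ge2$. We represent a cut by the matrix $xx^T$, where $x\in\{\pm1\}^n$. The *cut polytope* is then

$$\mathrm{CUT}_n:=\mathrm{Conv}\{xx^T\mid x\in\{\pm1\}^n\}.$$

It is contained in the set $\mathcal T_n$ of positive semidefinite matrices with unit diagonal. Laurent and Poljak [18] strengthened the inequalities $b^TYb\ge0$ defining $\mathcal T_n$ to the *gap inequalities*

$$b^TYb\ge\gamma(b)^2,\qquad \gamma(b):=\min_{x\in\{\pm1\}^n}|b^Tx|.\tag{1.1}$$

These include all hypermetric inequalities and define a convex body $\mathcal G_n$. By homogeneity and continuity, integer and real vectors $b$ give the same body.

As noted in [18], $\gamma(b)$ is the discrepancy of a matrix with one row. A matrix $B$ with $k$ rows gives a valid inequality in the same way, through the quadratic form $|Bx|^2$. We allow indefinite forms as well. For a symmetric matrix $A$, consider the inequality

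$$\langle A,Y\rangle\ge\mu(A),\qquad \mu(A):=\min_{x\in\{\pm1\}^n}x^TAx.\tag{1.2}$$

For $k\ge1$, let $\mathcal G_n^k$ be the set of symmetric matrices with unit diagonal that satisfy (1.2) for every $A$ of rank at most $k$. Then

$$\mathrm{CUT}_n=\mathcal G_n^n\subseteq\dots\subseteq\mathcal G_n^1=\mathcal G_n\subseteq\mathcal T_n .$$

An inequality supported on $k$ nodes has rank at most $k$. An inequality of rank one, however, may involve all the nodes, with arbitrarily large coefficients.

Our question is how well these bodies approximate the max-cut problem. For weights $w$, set $w(Y):=\sum_{i<j}w_{ij}(1-Y_{ij})/2$, and define

$$\rho(n,k):=\sup_{w\ge0,\ w\ne0}\ \frac{\max(w(Y)\mid Y\in\mathcal G_n^k)}{\max(w(Y)\mid Y\in\mathrm{CUT}_n)}.$$

By the theorem of Goemans and Williamson [14], $\rho(n,k)\le\rho_{GW}=1.1382\ldots$. Our main result is that inequalities of sublinear rank, all taken together, cannot asymptotically bring this below $1.125$.

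**Theorem 1.3.** *For every $\varepsilon>0$ there is $\delta>0$ such that $\rho(n,k)\ge 9/8-\varepsilon$ whenever $1\le k\le\delta n$. The bound is attained on unweighted graphs whose degrees are bounded in terms of $\varepsilon$.*

For bounded rank, the worst case does not improve at all.

**Theorem 1.4.** *For every fixed $k\ge1$, $\lim_{n\to\infty}\rho(n,k)=\rho_{GW}$. In particular, this holds for the body $\mathcal G_n$ defined by all gap inequalities.*

For weights of arbitrary sign, we measure values from the barycentre $I$ of the cut polytope. Let $\kappa(n,k)$ be the least $\kappa$ for which $\mathcal G_n^k-I\subseteq\kappa\,(\mathrm{CUT}_n-I)$.

**Theorem 1.5.** *There are absolute constants $c,c'>0$ such that, for $1\le k\le n$,*

$$c\log(2n/k)\le\kappa(n,k)\le c'\min(\log n,\ n/k).$$

Thus $\kappa(n,k)$ is bounded exactly when $k$ is linear in $n$. It has order $\log n$ when $k\le n^{1-\varepsilon}$ with $\varepsilon>0$ fixed.

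The following was known. Galli, Kaparis and Letchford studied the complexity of the gap inequalities [12], and found that they give very good bounds in practice [13]. The constant $\rho_{GW}$ is the true worst-case ratio of $\mathcal T_n$ [10], also after adding the triangle inequalities [17]. Khot and Saket [16] and Raghavendra and Steurer [21] extended this to all inequalities on a slowly growing number of nodes. We use their theorem for Theorem 1.4. What is new there is the passage from small support to small rank.

For semidefiniteness together with all inequalities on $\Omega(n)$ nodes, the best earlier lower bound known to us is $17/16$. It comes from the Lasserre lower bounds of [22, 25] and the gadgets of [23]. Theorem 1.3 raises it to $9/8$ and replaces support by rank, but it makes no assertion about the Lasserre hierarchy. A recent preprint [20] shows that improving on $\rho_{GW}$ is NP-hard. That statement concerns polynomial-time algorithms, and optimization over $\mathcal G_n$ is not known to be polynomial. Finally, for $\mathcal T_n$ itself the order $\log n$ in Theorem 1.5 is known; see [7] for the upper bound and [2] for the lower bound.

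Section 2 collects preliminary facts. Section 3 compares rank with support and proves Theorem 1.4. That comparison loses a power of $k$, so in Section 4 we give a membership criterion for $\mathcal G_n^k$ which is linear in $k$. We apply it in Sections 5 and 6 to prove Theorems 1.3 and 1.5.

## 2. Preliminaries

*Notation.* The Euclidean norm of a vector is written $|v|$. The operator, Frobenius and trace norms of a matrix are written $\|A\|$, $\|A\|_F$ and $\|A\|_*$. For $0<\varepsilon<1$ we set

$$Y_\varepsilon:=(1-\varepsilon)Y+\varepsilon I.$$

If $w\ge0$, then $w(Y_\varepsilon)\ge(1-\varepsilon)w(Y)$.

*Duplication.* Let $Y\in\mathcal G_n^k$ and let $\pi:\{1,\dots,n'\}\to V$ be any map. The matrix $Y':=(Y_{\pi(a)\pi(b)})$ equals $EYE^T$, where $E$ sends sign vectors to sign vectors. If $A$ has rank at most $k$, then

$$\langle A,Y'\rangle=\langle E^TAE,Y\rangle\ge\mu(E^TAE)\ge\mu(A).$$

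So $Y'\in\mathcal G_{n'}^k$. Consequently, $\rho(n,k)$ and $\kappa(n,k)$ are non-decreasing in $n$.

*Normalized matrices.* The next lemma uses Krivine's device of inverting the arcsine law.

**Lemma 2.1.** *If $A_0$ is the off-diagonal part of a symmetric matrix $A$, then $\operatorname{tr}A-\mu(A)\ge\frac14\|A_0\|_*$.*

*Proof.* Choose a symmetric $S$ with $\|S\|\le1$ and $\langle A_0,S\rangle=-\|A_0\|_*$. Let $\Delta$ be the off-diagonal part of $S/4$, so that $\|\Delta\|\le\frac12$. The operator norm is submultiplicative for entrywise products. Hence the matrix $\sin(\pi\Delta/2)$, defined entrywise, has norm at most $\sinh(\pi/4)<1$.

Let $x$ be the sign vector of a centred Gaussian vector with covariance $I+\sin(\pi\Delta/2)$. By the arcsine law, $\mathbb E\,xx^T=I+\Delta$. Therefore $\mu(A)\le\mathbb E\,x^TAx=\operatorname{tr}A-\frac14\|A_0\|_*$. □

Call a symmetric matrix $A$ *$k$-normalized* if

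$$\operatorname{rank}A\le2k,\qquad \operatorname{tr}A-\mu(A)=1,\qquad\|A\|_*\le8.$$

**Lemma 2.2.** *Let $Y$ be symmetric with unit diagonal. If $\langle A,Y\rangle\ge\mu(A)-\varepsilon$ for every $k$-normalized $A$, then $Y_\varepsilon\in\mathcal G_n^k$.*

*Proof.* Let $A=A_0+D$ have rank at most $k$, where $D$ is its diagonal part. If $A_0=0$, then (1.2) is trivial. Otherwise, by Lemma 2.1, we may scale $A$ so that $\operatorname{tr}A-\mu(A)=1$, and then $\|A_0\|_*\le4$.

Since $D=A-A_0$, Weyl's inequality shows that the $(k+j)$th singular value of $D$ is at most the $j$th singular value of $A_0$. Replace by zero the $k$ diagonal entries of $A$ of largest absolute value. The remaining diagonal has trace norm at most $4$. This operation changes $\mu(A)$, $\operatorname{tr}A$ and $\langle A,Y_\varepsilon\rangle$ by the same amount, so the new matrix is $k$-normalized and defines the same inequality. For this matrix,

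$$\langle A,Y_\varepsilon\rangle\ge(1-\varepsilon)(\mu(A)-\varepsilon)+\varepsilon(\mu(A)+1)\ge\mu(A).\qquad\square$$

*Heavy and light nodes.* A $k$-normalized matrix can be written as $A=B^TJB$, where $B$ has $2k$ rows, $J$ is diagonal with entries $\pm1$, and $\|B\|_F^2\le8$. Let $b_1,\dots,b_n$ be the columns of $B$. Given an integer $s\ge1$, let $H$ index the $\min(s,n)$ longest columns, and set $L:=V\setminus H$. We call $(H,L)$ the *partition at level $s$*. Note that $|b_i|^2\le8/s$ for $i\in L$.

The following rounding argument is standard in discrepancy theory; see [4].

**Lemma 2.3.** *If $f\in\{\pm1\}^H\times[-1,1]^L$, then $f^TAf\ge\mu(A)-16k/s$.*

*Proof.* Replace $f_L$ by a vertex of the polytope $\{g\in[-1,1]^L\mid B_Lg=B_Lf_L\}$. This preserves $f^TAf$ and leaves at most $2k$ coordinates different from $\pm1$. Round these independently to signs, preserving their expectations. The resulting vector $x$ satisfies

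$$\mu(A)\le\mathbb E\,x^TAx=f^TAf+\sum_{i\in L}A_{ii}(1-f_i^2)\le f^TAf+16k/s.\qquad\square$$

*Sampling.* Let $v_1,\dots,v_m$ be independent copies of a square-integrable random vector $v$. Let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\phi(0)=0$. Symmetrization and the contraction principle [19, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\sup_{|u|\le1}\Big|\frac1m\sum_{t=1}^m\phi(u^Tv_t)-\mathbb E\,\phi(u^Tv)\Big|\le4\Big(\frac{\mathbb E|v|^2}{m}\Big)^{1/2}.\tag{2.4}$$

## 3. Rank and Support

Let $\mathcal L_n^r$ consist of the matrices in $\mathcal T_n$ whose principal submatrices of order at most $r$ all lie in the corresponding cut polytopes. These bodies form the hierarchy studied in [1]. Clearly $\mathcal G_n^k\subseteq\mathcal L_n^k$. We prove an approximate converse, beginning with the gap inequalities, where the argument is short.

**Proposition 3.1.** *If $Y\in\mathcal L_n^r$ and $\varepsilon=1/(r+1)$, then $Y_\varepsilon\in\mathcal G_n$.*

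*Proof.* We may assume that $r<n$. Given $b$, let $H$ index its $r$ entries of largest absolute value, and let $L:=V\setminus H$. Choose optimal signs on $H$. Then add the other entries one at a time, each with sign opposite to the current sum. This shows that

$$\gamma(b)\le\max\Big(\gamma(b_H)-\sum_{i\in L}|b_i|,\ \max_{i\in L}|b_i|\Big).$$

If $\gamma(b)\le\max_L|b_i|$, then $\gamma(b)^2\le\varepsilon|b|^2\le b^TY_\varepsilon b$. Otherwise, since the columns of $Y^{1/2}$ are unit vectors,

$$|Y^{1/2}b|\ge\gamma(b_H)-\sum_{i\in L}|b_i|\ge\gamma(b).$$

As $|b|^2\ge\gamma(b)^2$, we again obtain $b^TY_\varepsilon b\ge\gamma(b)^2$. □

In higher rank the light nodes generate a zonotope, which we replace by a sample. The quadratic form may be too steep for the sampling error to be negligible, so we first flatten it.

**Theorem 3.2.** *There is an absolute constant $c_1$ such that, if $0<\varepsilon<1$, $r\ge c_1k^8\varepsilon^{-4}$ and $Y\in\mathcal L_n^r$, then $Y_\varepsilon\in\mathcal G_n^k$.*

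*Proof.* Let $A$ be $k$-normalized. By Lemma 2.2, it suffices to show that $\langle A,Y\rangle\ge\mu(A)-\varepsilon$. Set

$$\ell:=2k,\quad s:=\lceil64k/\varepsilon\rceil,\quad R:=8s+10,\quad T:=8R^2/\varepsilon,\quad m:=\lceil(64R\ell^3/\varepsilon)^2\rceil.$$

Choose $c_1$ so that $r\ge s+m$. Let $(H,L)$ be the partition at level $s$, and put $\mu':=\mu(A)-\varepsilon/4$. If $b_i=0$ for all $i\in L$, then $A$ is supported on $H$ and we are done.

Otherwise, apply John's theorem to the zonotope $B_L[-1,1]^L$. It gives a linear isomorphism from the span of the light columns onto $\mathbb R^p$, with $p\le\ell$, such that the images $a_i$ of the $b_i$ have the following property. The set

$$Z:=\Big\{\sum_{i\in L}f_ia_i\ \Big|\ f\in[-1,1]^L\Big\}$$

contains the unit ball and lies in the ball of radius $\sqrt\ell$. The support function of $Z$ is $h(u)=\sum_L|u^Ta_i|$. Summing $h$ over the coordinate vectors, we get

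$$\Lambda:=\sum_{i\in L}|a_i|\le\ell^{3/2}.$$

There is a quadratic form $\Phi$ on $\mathbb R^H\times\mathbb R^p$ with $f^TAf=\Phi(f_H,\sum_Lf_ia_i)$. Let $d(y)$ denote the distance from $y$ to $Z$. We claim that

$$\Phi(x,y)\ge\mu'-R\,(2d(y)+d(y)^2)\qquad\text{for }x\in\{\pm1\}^H,\ y\in\mathbb R^p.\tag{3.3}$$

Indeed, $y=ty'$ with $t=1+d(y)$ and $y'\in Z$. By Lemma 2.3, the quadratic polynomial $\varphi(\tau):=\Phi(x,\tau y')-\mu'$ is non-negative at $\tau=\pm1$. Also $\varphi(0)\le R$, since $\Phi(x,0)\le8s$ and $\mu(A)=\operatorname{tr}A-1\ge-9$. Interpolation at $-1,0,1$ gives

$$\varphi(t)=\tfrac{t(t+1)}2\varphi(1)+\tfrac{t(t-1)}2\varphi(-1)-(t^2-1)\varphi(0)\ge-R(t^2-1),$$

which is (3.3).

Letting $y$ tend to infinity along a ray in (3.3), we see that $\Phi(0,y)\ge-R|y|^2$. Since $T\ge4R$, the formula

$$\Psi(x,y):=\min_{v\in\mathbb R^p}\big(\Phi(x,y+v)+T|v|^2\big)$$

defines a quadratic form on $\mathbb R^H\times\mathbb R^p$. It satisfies $\Psi\le\Phi$ everywhere, and $\Psi(0,y)\le T|y|^2$. We have $d(y+v)\le d(y)+|v|$ and

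$$(T-2R)|v|^2-2R|v|\ge-2R^2/T=-\varepsilon/4.$$

Hence (3.3) yields

$$\Psi(x,y)\ge\mu(A)-\varepsilon/2-2R\,(d(y)+d(y)^2)\qquad\text{for }x\in\{\pm1\}^H.\tag{3.4}$$

Now choose $i_1,\dots,i_m\in L$ independently, taking $i$ with probability $|a_i|/\Lambda$. Set $v_t:=\Lambda a_{i_t}/|a_{i_t}|$. For $z\in\mathbb R^n$, define

$$y(z):=\sum_{i\in L}z_ia_i,\qquad \hat y(z):=\frac1m\sum_{t=1}^mz_{i_t}v_t.$$

Let $z$ be a centred Gaussian vector with covariance $Y$, independent of the sample. Given $z$, the mean of $\hat y(z)$ is $y(z)$. Moreover, $\mathbb E|\hat y(z)-y(z)|^2\le\Lambda^2/m$. Therefore

$$\mathbb E\,\Psi(z_H,\hat y(z))\le\mathbb E\,\Psi(z_H,y(z))+T\Lambda^2/m\le\langle A,Y\rangle+T\ell^3/m.\tag{3.5}$$

Fix the sample. Then $\Psi(z_H,\hat y(z))$ is a quadratic form in at most $r$ coordinates of $z$. As $Y\in\mathcal L_n^r$, we may replace these coordinates by random signs with the same second moments, without changing its expectation. For any choice of signs,

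$$d(\hat y)=\max_{|u|\le1}\big(u^T\hat y-h(u)\big)\le\Delta:=\max_{|u|\le1}\Big(\frac1m\sum_t|u^Tv_t|-h(u)\Big).$$

Here $0\le\Delta\le\Lambda$, and $\mathbb E\Delta\le4\Lambda/\sqrt m$ by (2.4). So $\mathbb E(\Delta+\Delta^2)\le8\ell^3/\sqrt m$. Averaging (3.4) and using (3.5), we conclude that

$$\langle A,Y\rangle\ge\mu(A)-\frac\varepsilon2-\frac{16R\ell^3}{\sqrt m}-\frac{T\ell^3}m\ge\mu(A)-\varepsilon.\qquad\square$$

For fixed $r$, optimization over $\mathcal L_n^r$ is a semidefinite program of polynomial size. This gives the following algorithmic consequence.

**Corollary 3.6.** *Fix $k\ge1$ and $0<\varepsilon<1$. For non-negative weights $w$, a semidefinite program of size polynomial in $n$ gives an upper bound on the maximum cut which is at most $(1-\varepsilon)^{-1}\max(w(Y)\mid Y\in\mathcal G_n^k)$.*

We need the following known result.

**Theorem 3.7** [16, 21]. *For every $r$ and every $\varepsilon>0$ there are $n$, non-zero weights $w\ge0$ and $Y\in\mathcal L_n^r$ such that*

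$$w(Y)\ge(\rho_{GW}-\varepsilon)\max(w(X)\mid X\in\mathrm{CUT}_n).$$

*Proof of Theorem 1.4.* Apply Theorem 3.7 with $r\ge c_1k^8\varepsilon^{-4}$. By Theorem 3.2, $Y_\varepsilon\in\mathcal G_n^k$, so $\rho(n,k)\ge(1-\varepsilon)(\rho_{GW}-\varepsilon)$ for some $n$. The result follows because $\rho(n,k)$ is non-decreasing in $n$ and at most $\rho_{GW}$. □

## 4. A Criterion for Linear Rank

Suppose that each row of a matrix $C$ is a coordinate vector or its negative. Then $C\xi$ is a sign vector for every sign vector $\xi$, and so $CC^T\in\mathrm{CUT}_n$. We show that, for inequalities of rank $k$, it is enough to arrange this on any prescribed set of $O(k)$ rows, provided that $\|C\|$ is bounded.

**Theorem 4.1.** *There is an absolute constant $c_2$ with the following property. Let $M\ge1$, $0<\varepsilon<1$, and let $r\ge c_2M^5\varepsilon^{-4}k$ be an integer. Let $Y$ be symmetric with unit diagonal. Suppose that for each $H\subseteq V$ with $|H|\le r$ there is a random matrix $C$ with $n$ rows such that:*

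(i) *each row of $C$ indexed by $H$ is a coordinate vector or its negative;*

(ii) $\|C\|^2\le M$;

(iii) $\|\mathbb E\,CC^T-Y\|\le\varepsilon/16$.

*Then $Y_\varepsilon\in\mathcal G_n^k$.*

The proof replaces certain linear forms in random signs by their sines. The next lemma shows that the resulting error is small in every direction.

**Lemma 4.2.** *Let $K$ be a matrix with $\|K\|^2\le M$ whose rows have squared length at most $\theta$. Let $\xi$ be a uniform sign vector and $g:=K\xi$. Then, for every vector $u$,*

$$\mathbb E\Big(\sum_iu_i(g_i-\sin g_i)\Big)^2\le4M\theta|u|^2.$$

*Proof.* Denote the sum by $F(\xi)$, and let $\xi^j$ be $\xi$ with its $j$th sign reversed. Since $F$ is odd, it has mean zero. The Poincaré inequality on the cube gives

$$\mathbb EF^2\le\tfrac14\sum_j\mathbb E\big(F(\xi)-F(\xi^j)\big)^2.$$

The second derivative of $t-\sin t$ is at most $1$ in absolute value. By Taylor's formula,

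$$\tfrac12|F(\xi)-F(\xi^j)|\le\Big|\sum_iu_i(1-\cos g_i)K_{ij}\Big|+\sum_i|u_i|K_{ij}^2=:\alpha_j+\beta_j.$$

As $1-\cos t\le|t|$ and $\mathbb Eg_i^2\le\theta$, we have

$$\mathbb E\sum_j\alpha_j^2\le M\sum_iu_i^2\,\mathbb Eg_i^2\le M\theta|u|^2.$$

Each column of $K$ has squared length at most $M$. By the Cauchy–Schwarz inequality, $\beta_j^2\le M\sum_iu_i^2K_{ij}^2$, and so $\sum_j\beta_j^2\le M\theta|u|^2$. Now use $(\alpha_j+\beta_j)^2\le2\alpha_j^2+2\beta_j^2$. □

*Proof of Theorem 4.1.* Let $A=B^TJB$ be $k$-normalized, and let $(H,L)$ be the partition at level $r$. By (iii), $|\langle A,\mathbb E\,CC^T-Y\rangle|\le\varepsilon/2$. In view of Lemma 2.2, it suffices to prove that

$$\langle A,CC^T\rangle\ge\mu(A)-\varepsilon/2\tag{4.3}$$

for each fixed $C$ satisfying (i) and (ii).

Let $z:=C\xi$, where $\xi$ is a uniform sign vector. Then $z_H$ is a sign vector, $\mathbb E\,z^TAz=\langle A,CC^T\rangle$, and $\mathbb E|Bz|^2\le8M$. We may assume that $L\ne\emptyset$.

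Set $\lambda:=(M/(kr))^{1/2}$. Let $P$ be the orthogonal projection of $\mathbb R^L$ onto the span of the eigenvectors of $B_L^TB_L$ with eigenvalue at least $\lambda$. Then

$$\|B_L(I-P)\|_F^2\le2k\lambda,\qquad P_{ii}\le|b_i|^2/\lambda\le8/(r\lambda).$$

The second estimate holds because $B_L^TB_L-\lambda P$ is positive semidefinite.

Let $C_L$ consist of the rows of $C$ indexed by $L$. Put $K:=PC_L$ and $g:=K\xi=Pz_L$. Define $f$ by $f_H:=z_H$ and $f_i:=\sin g_i$ for $i\in L$. Then

$$Bz-Bf=B_L(I-P)z_L+B_L(g-f_L).$$

The first term has mean square at most $2kM\lambda$. The $i$th row of $K$ has squared length at most $MP_{ii}\le8M/(r\lambda)$. Applying Lemma 4.2 to each row of $B_L$, we find that the second term has mean square at most $256M^2/(r\lambda)$. Hence

$$\sigma^2:=\mathbb E|Bz-Bf|^2\le516\,M^{3/2}(k/r)^{1/2}\le\frac{516\,\varepsilon^2}{\sqrt{c_2}\,M}.$$

By Lemma 2.3 and the Cauchy–Schwarz inequality,

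$$\mu(A)-16k/r\le\mathbb E\,f^TAf\le\mathbb E\,z^TAz+2\sqrt{8M}\,\sigma+\sigma^2.$$

This gives (4.3) when $c_2$ is large enough. □

## 5. Shift Graphs of Sparse Expanders

In this section we prove Theorem 1.3. Let $\Gamma$ be a simple $2D$-regular graph on $N$ vertices. Orient it along Euler tours, so that every vertex has $D$ incoming and $D$ outgoing arcs. The *shift graph* $G$ has the $DN$ arcs as its nodes, and it joins each arc $(u,v)$ to each arc $(v,w)$. Thus $G$ is a simple $2D$-regular graph.

We need $\Gamma$ to be an expander whose small subgraphs are almost forests. This use of random graphs goes back to lower bounds for linear relaxations; see [3, 6].

**Lemma 5.1.** *Let $D\ge2$ and $0<\eta<1$. There is $\delta_0>0$ such that, for all large $N$, some simple $2D$-regular graph $\Gamma$ on $N$ vertices has the following properties:*

(i) *its least adjacency eigenvalue is at least $-3\sqrt{2D}$;*

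(ii) *each non-empty set $S$ of at most $\delta_0N$ vertices spans at most $(|S|-1)/(1-\eta)$ edges.*

*Proof.* Take a uniformly random simple $2D$-regular graph. By Friedman's theorem [11], (i) holds with probability tending to $1$. By [5], the girth exceeds $2/\eta$ with probability bounded away from $0$. Also by [5], the configuration model gives a simple graph with probability bounded away from $0$.

Let $s\le N/4$ and $m:=\lceil(1+\eta/2)s\rceil\le2s$. In the configuration model, the expected number of $s$-sets spanning at least $m$ edges is at most

$$\binom Ns\binom{4D^2s^2}{m}(DN)^{-m}\le\Big(\frac{eN}s\Big)^s\Big(\frac{4eDs}N\Big)^m\le\Big(e(4eD)^2(s/N)^{\eta/2}\Big)^s.$$

For small $\delta_0$, the sum over $1\le s\le\delta_0N$ tends to $0$. Hence some graph satisfies (i), has girth exceeding $2/\eta$, and has at most $(1+\eta/2)s$ edges in each set of $s\le\delta_0N$ vertices.

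If $s\le2/\eta$, such a set spans a forest. If $s>2/\eta$, then $(1-\eta)(1+\eta/2)s\le s-1$. This proves (ii). □

We next bound the maximum cut. For dense shift graphs, a bound of this kind appears in the work of Trotter and Winkler [24].

**Lemma 5.2.** *If the least adjacency eigenvalue of $\Gamma$ is at least $-2D\lambda$, where $0\le\lambda\le1$, then every cut of $G$ contains at most a fraction $\frac23+\frac\lambda2$ of the edges.*

*Proof.* Let $x$ assign signs to the arcs. Let $a(v)$ and $b(v)$ be the averages of $x$ over the arcs entering and leaving $v$, respectively. The fraction of edges cut by $x$ is $\frac12(1-\mathbb E_v\,a(v)b(v))$, where $v$ is a uniform vertex.

Put $h:=(b-a)/2$ and $\sigma^2:=\mathbb E_v\,h(v)^2$. Since $ab\ge-h^2$, this fraction is at most $\frac12(1+\sigma^2)$. Averaging over a uniform arc $(u,v)$, we have

$$\sigma^2=\tfrac12\,\mathbb E_v\,h(v)(b(v)-a(v))=\tfrac12\,\mathbb E_{(u,v)}\,x_{uv}(h(u)-h(v))\le\tfrac12\,\mathbb E_{(u,v)}|h(u)-h(v)|.$$

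By the eigenvalue bound, a set of $pN$ vertices cuts at most a fraction $2(1+\lambda)p(1-p)$ of the edges of $\Gamma$. Integrating this over the level sets of $h$ gives

$$\mathbb E_{(u,v)}|h(u)-h(v)|\le(1+\lambda)\,\mathbb E|h(v)-h(v')|,$$

where on the right $v$ and $v'$ are independent uniform vertices. If $h^*$ is the increasing rearrangement of $h$ on $[0,1]$, then

$$\mathbb E|h(v)-h(v')|=2\int_0^1(2t-1)h^*(t)\,dt\le\frac{2\sigma}{\sqrt3}.$$

Therefore $\sigma^2\le(1+\lambda)^2/3\le\frac13+\lambda$. □

Let $F$ be the arc–vertex incidence matrix of $\Gamma$, whose row $(u,v)$ is $e_u-e_v$. Set

$$Y:=\tfrac12FF^T.$$

This matrix has unit diagonal, and its entry on each edge of $G$ is $-\frac12$. So $Y$ gives every edge the value $\frac34$.

**Lemma 5.3.** *Suppose that $\Gamma$ satisfies Lemma 5.1(ii), and let $H$ be a set of at most $\delta_0N/2$ arcs. There is a random matrix $C$ satisfying Theorem 4.1(i), with $\|C\|^2\le4D$ and $\|\mathbb E\,CC^T-Y\|\le16D\eta$.*

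*Proof.* Regard $H$ as an undirected graph; it has at most $\delta_0N$ vertices. By Edmonds' theorem [9], a non-negative vector on its edges is a convex combination of incidence vectors of forests if it has total weight at most $|S|-1$ inside every non-empty vertex set $S$. By Lemma 5.1(ii), the constant vector $1-\eta$ has this property. So there is a random forest in $H$ which contains each arc of $H$ with probability $1-\eta$.

Add the remaining vertices of $\Gamma$ to this forest as isolated vertices. Colour each component properly with $0$ and $1$, choosing uniformly between its two colourings. Let $\chi_v$ be the colour of $v$. Then $\mathbb E\chi_v^2=\frac12$ for every $v$, so

$$C_0:=F\operatorname{diag}(\chi)\qquad\text{satisfies}\qquad\mathbb E\,C_0C_0^T=Y.$$

If $\chi_u\ne\chi_v$, then row $(u,v)$ of $C_0$ is $e_u$ or $-e_v$. Call an arc $(u,v)$ *bad* if it lies in $H$ and $\chi_u=\chi_v$. Each arc is bad with probability at most $\eta$. Obtain $C$ from $C_0$ by replacing the row of each bad arc $(u,v)$ by $e_u$. Then $C$ satisfies Theorem 4.1(i). Its absolute row sums are at most $2$ and its absolute column sums are at most $2D$, so $\|C\|^2\le4D$.

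An entry of $CC^T-C_0C_0^T$ vanishes unless its two arcs have a common end and one of them is bad. It is always at most $2$ in absolute value. Thus each row of the symmetric matrix $\mathbb E\,CC^T-Y$ has at most $4D$ non-zero entries, each at most $4\eta$ in absolute value. The last assertion follows. □

*Proof of Theorem 1.3.* Let $0<\varepsilon'<1$. Choose $D$ with $3/\sqrt{2D}\le\varepsilon'$, and set $\eta:=\varepsilon'/(256D)$. For large $n$, take $\Gamma$ from Lemma 5.1 with $N:=\lfloor n/D\rfloor$. By Lemma 5.2, no cut of $G$ contains more than a fraction $\frac23+\frac{\varepsilon'}2$ of the edges.

By Lemma 5.3, conditions (i)–(iii) of Theorem 4.1 hold with error parameter $\varepsilon'$, $M=4D$ and $r=\lfloor\delta_0N/2\rfloor$. Hence $Y_{\varepsilon'}\in\mathcal G_{DN}^k$ for all $k\le\delta n$, where $\delta>0$ depends only on $\varepsilon'$. This matrix gives every edge the value $\frac34-\frac{\varepsilon'}4$.

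Add $n-DN$ isolated nodes to $G$ and extend the matrix by duplication. We obtain

$$\rho(n,k)\ge\frac{3/4-\varepsilon'/4}{2/3+\varepsilon'/2},$$

which is at least $\frac98-\varepsilon$ for small $\varepsilon'$. Finally, decrease $\delta$ so that $\delta n\ge1$ forces $n$ to be large enough. □

## 6. Weights of Arbitrary Sign

We now prove Theorem 1.5. The objective function below is a version of the one used by Khot and O'Donnell [15] for $\mathcal T_n$. We build it from a random subspace whose dimension is large enough for Theorem 4.1 to apply.

**Proposition 6.1.** *There is an absolute constant $q_0$ such that $\kappa(q^{40}k,k)\ge\frac15\ln q$ for all integers $q\ge q_0$ and $k\ge1$.*

*Proof.* Set

$$r:=q^{25}k,\quad d:=q^{34}k,\quad N:=q^{38}k,\quad\eta:=q^{-4},\quad\varepsilon:=\frac1{8q},\quad\lambda:=1-\frac1q.$$

Define the $2$-Lipschitz function

$$\psi(t):=\max_{|s|\le1}(2st-\lambda s^2)=\frac{t^2-(|t|-\lambda)_+^2}{\lambda}.$$

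Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $U$ have columns $g_i/\sqrt d$. Let $\zeta$ be a standard normal variable. For large $q$, the following hold together with positive probability:

(a) $\|U\|\le3q^2$;

(b) for every set $H$ of at most $r$ columns, all singular values of $U_H$ lie within $\eta/3$ of $1$;

(c) $\frac1N\sum_i\psi(g_i^Th)\le\mathbb E\,\psi(|h|\zeta)+100q^{-2}$ whenever $|h|\le6$.

To see this, recall from [8] that an $a\times b$ standard Gaussian matrix with $a\ge b$ has all its singular values within $\sqrt b+t$ of $\sqrt a$, except with probability at most $2e^{-t^2/2}$. Taking $t=\sqrt N$ gives (a). For (b), take $t=\sqrt{qr}/4$ and a union bound over the $\binom Nr\le(eq^{13})^r$ sets of size $r$. Both failure probabilities tend to $0$ as $q\to\infty$, uniformly in $k$. By (2.4), the expected maximal deviation in (c) is at most $48\sqrt{d/N}=48q^{-2}$. So (c) holds with probability at least $\frac12$. Fix $U$ satisfying (a)–(c).

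Let $W:=U^TU$, and obtain $Y$ from $W$ by replacing the diagonal entries by $1$. By (b), $\|Y-W\|\le\eta$. We first check that $Y_\varepsilon\in\mathcal G_N^k$.

Let $|H|\le r$. By (b) and the polar decomposition, there is a matrix $O_H$ with orthonormal columns such that $\|O_H-U_H\|\le\eta$. Complete $O_H$ to an orthogonal matrix $O$. Let $\tilde U$ be $U$ with $U_H$ replaced by $O_H$, and set $C:=\tilde U^TO$. The rows of $C$ indexed by $H$ are coordinate vectors. Moreover,

$$\|C\|^2\le16q^4,\qquad\|CC^T-Y\|\le7q^2\eta+\eta\le\varepsilon/16.$$

For large $q$ we have $r\ge c_2(16q^4)^5\varepsilon^{-4}k$. So Theorem 4.1 gives $Y_\varepsilon\in\mathcal G_N^k$.

Consider the matrix

$$Q:=\frac{d}{N^2}W-\frac\lambda NI,$$

whose trace lies in $[-1,0]$. Since $W$ has rank at most $d$,

$$\langle W,Y\rangle\ge(\operatorname{tr}W)^2/d-\eta\operatorname{tr}W.$$

Also $|\operatorname{tr}W-N|\le\eta N$. Hence $\langle Q,Y\rangle\ge1/q-3\eta$, and

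$$\langle Q,Y_\varepsilon\rangle\ge(1-\varepsilon)(1/q-3\eta)-\varepsilon\ge\frac1{2q}.\tag{6.2}$$

On the other hand, for $f\in[-1,1]^N$,

$$f^TQf=\max_{h\in\mathbb R^d}\Big(\frac1N\sum_i(2f_i\,g_i^Th-\lambda f_i^2)-|h|^2\Big)\le\max_{h\in\mathbb R^d}\Big(\frac1N\sum_i\psi(g_i^Th)-|h|^2\Big).$$

By (a) and the bound $\psi(t)\le2|t|$, the expression being maximized on the right is at most $6|h|-|h|^2$. So we may restrict attention to $|h|\le6$ and use (c). For $a>0$,

$$\mathbb E\,\psi(a\zeta)-a^2=\frac{a^2}\lambda\Big(\frac1q-\mathbb E\,(|\zeta|-\lambda/a)_+^2\Big).$$

If $a^2\le1/\ln q$, this is at most $2/(q\ln q)$. If $a^2>1/\ln q$, it is negative for large $q$, because

$$\mathbb E\,(|\zeta|-\lambda/a)_+^2\ge\mathbb P\big(|\zeta|\ge1+\sqrt{\ln q}\big)=q^{-1/2-o(1)}.$$

Consequently,

$$f^TQf\le\frac2{q\ln q}+\frac{100}{q^2}\qquad\text{for all }f\in[-1,1]^N.\tag{6.3}$$

Finally, replace each node by $q^2$ copies. This gives $n=q^{40}k$ nodes; let $\pi$ send each copy to its original. Let $Y'\in\mathcal G_n^k$ be the duplicate of $Y_\varepsilon$, and set $A_{ab}:=q^{-4}Q_{\pi(a)\pi(b)}$. Then

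$$\langle A,Y'\rangle=\langle Q,Y_\varepsilon\rangle,\qquad-q^{-2}\le\operatorname{tr}A\le0.$$

For a sign vector $x$ we have $x^TAx=f^TQf$, where $f_i$ is the average of $x$ over the copies of $i$. By (6.2) and (6.3),

$$\frac1{2q}\le\langle A,Y'-I\rangle\le\kappa(n,k)\Big(\frac2{q\ln q}+\frac{101}{q^2}\Big).$$

The proposition follows. □

*Proof of Theorem 1.5.* For the lower bound, use Proposition 6.1 with $q=\lfloor(n/k)^{1/40}\rfloor$ and monotonicity in $n$. If $q<q_0$, the bound $\kappa(n,k)\ge1$ suffices.

The upper bound $O(\log n)$ holds already for $\mathcal T_n$ [7]. It remains to prove the bound $O(n/k)$ for $k\ge2$. Let $Y\in\mathcal G_n^k$, and partition $V$ uniformly at random into $\lfloor n/k\rfloor$ blocks of size $k$ and singletons. Each diagonal block of $Y$ is the covariance matrix of a symmetrically distributed sign vector. Taking these vectors independently, we see that the block diagonal part of $Y$ lies in $\mathrm{CUT}_n$.

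Averaging over the partition gives $I+p(Y-I)\in\mathrm{CUT}_n$, where $p\ge(k-1)/(2n)$ is the probability that two given nodes share a block. Hence $\kappa(n,k)\le4n/k$. □

Two questions remain open. We do not know whether $9/8$ can be replaced by $\rho_{GW}$ in Theorem 1.3. Nor do we know whether $\kappa(n,k)=O(\log(2n/k))$ throughout the range $k=n^{1-o(1)}$.
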